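\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{defs}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\title{A Nearly Optimal Approximation Scheme and the Exact LRF Ratio for Identical Crowd Workers with Arbitrary Contact Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the total weighted completion time of crowdsourcing tasks in a mobile social network whose $m$ crowd workers have equal speeds and arbitrary contact times. The best previous approximation ratio for this problem is $1.45+\epsilon$. We first show that the worst-case ratio of the Largest-Ratio-First (LRF) algorithm is exactly $1+\frac{m-1}{m+\sqrt{5m^2-6m+2}}$, which increases to $\frac{3+\sqrt5}{4}\approx1.309$. We then give a deterministic $(1+\epsilon)$-approximation algorithm with running time $2^{\tilde O(1/\sqrt\epsilon)}+|I|^{O(1)}$, where $|I|$ is the input length. Under the Exponential Time Hypothesis, the power $1/2$ of $1/\epsilon$ cannot be lowered. Finally, for independent exponential meeting times, we show that the best online competitive ratio, measured as a ratio of expected costs, is $\Theta(\sqrt m)$.

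\medskip
\noindent\textbf{Key words:} Mobile Crowdsourcing, Task Scheduling, Approximation Scheme, Machine Available Times
\end{abstract}

\section{Introduction}\label{sec:intro}
A mobile user who has many independent sensing tasks can hand them to acquaintances in a mobile social network (MSN). No central platform is needed, but data moves only when two users meet. The requester must meet a crowd worker once to hand over a task and once more to collect the result. Each worker therefore adds its own \emph{contact time} to the completion time of every task that it performs.

This paper considers the total weighted completion time in the model of Zhang \textit{et al.}~\cite{Zhang2025} and Chen~\cite{Chen2025}. In scheduling terms, the workers are identical machines that become available at different times. These times are the main difficulty. Modeling them by dummy tasks does not preserve approximation ratios, because a dummy task that is heavy enough to go first can dominate the objective. Rounding them to a relative precision $\eta$ causes an error of order $\eta$, whereas our running time requires an error of order $\eta^2$.

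\subsection{Related Work}
Zhang \textit{et al.}~\cite{Zhang2025} proposed the LRF algorithm for this model and claimed a ratio of $3/2$. Chen~\cite{Chen2025} refuted an inequality in their proof and gave a bound that depends on the weights and contact times. The same paper presents a randomized $(1.5+\epsilon)$-approximation and a deterministic $\max\{2.5,1+\epsilon\}$-approximation. In later work, Chen~\cite{Chen2026} reduced the LRF bound to $\max\{3/2,e_{max}/e_{min}\}$, where $e_{max}$ and $e_{min}$ are the extreme contact times, and obtained the ratio $1.45+\epsilon$ even for unrelated workers. Both papers also give online bounds, which grow with the ratio of contact times to service times.

More is known when all machines are available at time zero. Kawaguchi and Kyan~\cite{KK} proved that LRF has ratio $(1+\sqrt2)/2$. Schwiegelshohn~\cite{Schw} simplified their proof, and J\"ager and Skutella~\cite{JS} found the ratio for each $m$. Von Aspern \textit{et al.}~\cite{ABP} extended the bound $(1+\sqrt2)/2$ to integer processing times with available times in $\{0,1\}$, and showed that it fails in general.

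Skutella and Woeginger~\cite{SW} gave an approximation scheme for identical machines. Schemes that allow release dates of \emph{tasks} are due to Afrati \textit{et al.}~\cite{Afrati} and to Epstein and Levin~\cite{EL}. For unrelated machines without contact times, Tong and Xu~\cite{TX} lowered Li's ratio $1.36+\epsilon$~\cite{Li} to $1.3168+\epsilon$.

The closest result in running time is that of Chen, Tao and Verschae~\cite{CTV}. They approximate the sum of the $q$th powers of the loads of identical machines in time $2^{\tilde O(1/\sqrt\epsilon)}+n^{O(1)}$, and they prove a nearly matching lower bound under the Exponential Time Hypothesis (ETH). Their case $q=2$ corresponds to our problem with zero contact times and weights equal to service times. From their work we take the idea that exchange arguments can make a precision of about $\sqrt\epsilon$ sufficient.

\subsection{Our Contributions}
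All results concern workers of equal speed. Neither the number of workers nor the number of distinct contact times is bounded.
\begin{itemize}
\item We determine the worst-case ratio of LRF for every $m$ (Theorem~\ref{thm:lrf}). It is always below $1.3091$, so this greedy rule already beats the guarantees that \cite{Chen2025,Chen2026} obtain for this problem by linear programming.
\item Our main result is a deterministic $(1+\epsilon)$-approximation in time $2^{\tilde O(1/\sqrt\epsilon)}+|I|^{O(1)}$ (Theorem~\ref{thm:main}), where $\tilde O$ hides powers of $\log(1/\epsilon)$. The lower bound of~\cite{CTV} shows that the power of $1/\epsilon$ is optimal under ETH (Theorem~\ref{thm:eth}).
\item For independent exponential meeting times, we give an online policy whose expected cost is within a factor $2+\epsilon$ of that of every online policy. It is also within $O(\sqrt m)$ of the expected clairvoyant optimum, and this order is best possible (Theorem~\ref{thm:online}).
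\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and proves two basic lemmas. Section~\ref{sec:lrf} analyzes LRF. Section~\ref{sec:split} gives a recursive algorithm for small instances. Section~\ref{sec:scheme} extends it to all instances and treats the online setting. Section~\ref{sec:disc} discusses the running time, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
The requester has a set $\mathcal S$ of $n$ tasks. Task $i$ has service time $\tau_i>0$, weight $w_i>0$ and \emph{ratio} $\rho_i=w_i/\tau_i$. Worker $j\in\{1,\dots,m\}$ is met at rate $\lambda_j$ and has expected total contact time $e_j=2/\lambda_j$. Offline, we allow any numbers $0\le e_1\le\dots\le e_m$. All input numbers are rational.

A schedule $\Lambda$ gives each worker a sequence of tasks. The completion time $C_i$ of a task on worker $j$ is $e_j$ plus the service times of $i$ and its predecessors. We minimize $WCT(\Lambda)=\sum_iw_iC_i$ and denote the optimum by $WCT_{OPT}$. In an optimal schedule, each worker processes its tasks in non-increasing order of ratio (Smith's order~\cite{Smith}).

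For nonnegative vectors $x,y$ of equal length, let
\[
\mu(x,y)=\min_\pi\sum_jx_jy_{\pi(j)}=\langle x^\uparrow,y^\downarrow\rangle,
\]
where $\pi$ ranges over permutations and the arrows denote sorting. The norm $\|\cdot\|$ is Euclidean. Our subproblems have the following form, in which a tail stands for the total weight of the tasks that a worker will process later.

\begin{defs}
(Extended instance). An extended instance $(x,J,y)$ consists of a task set $J$, a \emph{head} $x_j\ge0$ for each worker, and equally many \emph{tails} $y_j\ge0$. The heads act as contact times. The \emph{workload} $\ell_j(\Lambda)$ is $x_j$ plus the total service time on worker $j$. The value of a schedule is
\[
\val(\Lambda,y)=WCT(\Lambda)+\mu(\ell(\Lambda),y),
\]
and $\OPT(x,J,y)$ is the least value. For $\beta\ge1$, the \emph{inflated} set $\beta J$ has all service times and weights multiplied by $\beta$.
\end{defs}

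If tail $y_j$ is attached to worker $j$, the \emph{cost} $WCT(\Lambda)+\sum_j\ell_jy_j$ equals
\begin{equation}\label{eq:cost}
\sum_jx_jy_j+\sum_i\left(x_{j(i)}w_i+\tau_iy_{j(i)}+\tau_iw_i\right)+\sum_{h\prec i}\tau_hw_i .
\end{equation}
Here $j(i)$ is the worker of $i$, and $h\prec i$ means that $h$ precedes $i$ on the same worker. The value is the cost under the best attachment.

A \emph{breakpoint} is a position on a worker before, between or after its tasks. An empty worker has one breakpoint. Each breakpoint has a time $t$ and a \emph{following weight} $f$, which is the tail plus the weight of the later tasks on that worker. This is the view of two-dimensional Gantt charts~\cite{GW}. For a task $i$, let $t_i=C_i-\tau_i$, and let $f_i$ be the following weight just after $i$. Put
\[
\Delta_{ik}=(\tau_i-\tau_k)(f_i-f_k)+(w_i-w_k)(t_i-t_k),\qquad
\Pi=\min_j(\ell_j+y_j),
\]
\[
\Psi=\sum_i(w_it_i+\tau_iw_i+\tau_if_i).
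\]

\begin{lem}\label{lem:exch}
An optimal schedule of an extended instance, with its tails attached optimally, has the following properties.
\begin{enumerate}
\item[(a)] Any two breakpoints satisfy $(t-t')(f-f')\le0$.
\item[(b)] Any two tasks satisfy $\Delta_{ik}\le0$.
\item[(c)] If all ratios are at least $1$, then $t_i\le\Pi$ for all $i$, and
\[
\Pi\sum_i\tau_i\le\Psi\le2\Big(\OPT(x,J,y)-\sum_jx_jy_j\Big).
\]
If all ratios lie in $[1,2]$, then also $t_i+f_i\le2\Pi$ for all $i$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) This is clear on one worker. On two workers, exchanging everything after the two breakpoints, tails included, changes the cost by $-(t-t')(f-f')$.

(b) Swapping tasks on different workers changes the cost by $-\Delta_{ik}$. If $i\prec k$, the change is $-\Delta_{ik}-(\tau_i-\tau_k)(w_i-w_k)$, which proves the claim unless $(\tau_i-\tau_k)(w_i-w_k)<0$. In that case Smith's order forces $\tau_i<\tau_k$ and $w_i>w_k$, so both terms of $\Delta_{ik}$ are negative.

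(c) Let worker $j$ attain $\Pi$. Every task satisfies $\rho_it_i+f_i\le\rho_i\ell_j+y_j$. For a task on $j$ this follows from Smith's order. For any other task it holds because moving the task to the end of $j$ cannot lower the cost. Hence $\rho_it_i+f_i\le\rho_i\Pi$, which gives the bounds on $t_i$ and $t_i+f_i$. Next, $\Pi\le\ell_{j(i)}+y_{j(i)}\le t_i+\tau_i+f_i$. Multiplying by $\tau_i$ and summing gives $\Pi\sum_i\tau_i\le\Psi$. Finally, $\Psi$ consists of the terms of the last two sums in (\ref{eq:cost}), each counted at most twice.
\end{proof}

To \emph{average} a group of tails is to replace each of them by the mean of the group. The function $\mu(z,\cdot)$ is concave and symmetric. Hence, if $\bar y$ arises from $y$ by averaging disjoint groups, then
\begin{equation}\label{eq:avg}
\mu(z,y)\le\mu(z,\bar y)\ \text{ for every }z,\qquad\text{and}\qquad\|\bar y\|\le\|y\|.
\end{equation}
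For one given vector of workloads, a few groups suffice to make the loss of second order.

\begin{lem}\label{lem:avg}
Let $0<\eta\le1$ and $0<\alpha\le A$. Suppose that $|x_j-t|\le A$ and $|y_j-f|\le A$ for all $j$. Then the entries of $y$ can be partitioned into $O(\eta^{-1}\log(2A/\alpha))$ groups whose averaging gives
\[
\mu(x,\bar y)\le\mu(x,y)+\eta^2\sum_j\left((x_j-t)^2+(y_j-f)^2+2\alpha^2\right).
\]
\end{lem}
\begin{proof}
Assume $x=x^\uparrow$ and $y=y^\downarrow$. Cut the $x$-axis at the points $t\pm\alpha((1+\eta)^k-1)$ for $k\ge0$. The interval containing $x_j$ has length at most $\eta(|x_j-t|+\alpha)$. Cut the $y$-axis in the same way around $f$, and group the indices that agree in both intervals. Both sequences are monotone, so the number of groups is as stated. With $\bar x$ averaged over the same groups,
\[
\sum_jx_j(\bar y_j-y_j)=\sum_j(x_j-\bar x_j)(\bar y_j-y_j)\le\eta^2\sum_j(|x_j-t|+\alpha)(|y_j-f|+\alpha).
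\]
The claim follows from $(a+\alpha)(b+\alpha)\le a^2+b^2+2\alpha^2$.
\end{proof}

\section{Largest-Ratio-First Scheduling with Contact Times}\label{sec:lrf}
The LRF algorithm~\cite{Zhang2025} considers the tasks in non-increasing order of ratio. It appends each task to a worker of least current workload, where worker $j$ starts with workload $e_j$.

\begin{thm}\label{thm:lrf}
For $m$ workers, the supremum of $WCT_{LRF}/WCT_{OPT}$ over all instances is
\[
R_m=1+\frac{m-1}{m+\sqrt{5m^2-6m+2}} .
\]
The sequence $R_m$ increases to $(3+\sqrt5)/4$.
\end{thm}
\begin{proof}
The case $m=1$ is Smith's rule. For $m\ge2$, let $c=\frac{m}{2(m-1)}$ and let $p$ be the positive root of $p^2=2cp+c+\frac12$. Then $R_m=1+\frac1{2p}$. As $m$ grows, $p$ decreases to $(1+\sqrt5)/2$, which proves the last claim. Expanding $(b-p\delta)^2\ge0$ gives $b\delta-c\delta^2\le(R_m-1)(b^2+(c+\frac12)\delta^2)$, or equivalently
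\begin{equation}\label{eq:quad}
b\delta-c\delta^2\le(1-1/R_m)\left(b^2+b\delta+\delta^2/2\right).
\end{equation}

We first reduce to $w_i=\tau_i$, as in~\cite{KK,Schw}. Number the tasks in LRF order and set $\rho_{n+1}=0$. Every schedule satisfies $\sum_iw_iC_i=\sum_k(\rho_k-\rho_{k+1})\sum_{i\le k}\tau_iC_i$. It therefore suffices to bound list scheduling, with an arbitrary list, when $w_i=\tau_i$. In that case
\begin{equation}\label{eq:squares}
WCT=\frac12\sum_j(\ell_j^2-e_j^2)+\frac12\sum_i\tau_i^2 .
\end{equation}

Let $T$ be the least final workload of the list schedule. Every task starts by time $T$, so the schedule is optimal if $T=0$. Otherwise scale to $T=1$. A worker with $e_j>1$ receives no task, and lowering its contact time to $1$ cannot increase the optimum. So assume that all $e_j\le1$.

Write the final workloads as $1+q_j$. If $q_j>0$, the last task of worker $j$ has service time at least $q_j$; give this task the label $q_j$. By (\ref{eq:squares}),
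\begin{equation}\label{eq:lrflow}
WCT_{LRF}\ge\sum_j\left(\frac{1-e_j^2}2+q_j+q_j^2\right).
\end{equation}
In an optimal schedule, let worker $j$ have workload $\ell_j^*$ and total label $b_j$. Then $\sum_jb_j=\sum_jq_j$, and $X=\sum_jb_j^2-\sum_jq_j^2$ is nonnegative. Put $\delta_j=1+b_j-\ell^*_j$. Then $\sum_j\delta_j=0$ and $\delta_j\le1-e_j$.

Let $P=\{j:\delta_j>0\}$. At most $m-1$ of the $\delta_j$ are negative, so the Cauchy--Schwarz inequality gives $\sum_{j\notin P}\delta_j^2\ge\frac1{m-1}\sum_{j\in P}\delta_j^2$. Both schedules have the same total workload, so (\ref{eq:squares}) yields
\[
WCT_{LRF}-WCT_{OPT}=\frac12\sum_j\left(q_j^2-(b_j-\delta_j)^2\right)\le-\frac X2+\sum_{j\in P}(b_j\delta_j-c\delta_j^2).
\]
For $j\in P$ we have $\delta_j\le1$ and $\delta_j^2\le1-e_j^2$. By (\ref{eq:quad}) and (\ref{eq:lrflow}), the last sum is at most $(1-1/R_m)(WCT_{LRF}+X)$. Since $1-1/R_m\le1/2$, we conclude that $WCT_{LRF}\le R_m\,WCT_{OPT}$.

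For the lower bound, let $e_1=0$ and $e_2=\dots=e_m=1$. Take $k$ tasks with $\tau=w=1/k$, followed by one task with $\tau=w=p$. As $k\to\infty$, the LRF cost tends to $\frac12+p+p^2$. Placing the long task on worker $1$ and spreading the rest evenly over the other workers costs $p^2+\frac12+c$ in the limit. The quotient is $R_m$. An arbitrarily small perturbation makes the data rational and the contact times positive, and gives the long task the strictly smallest ratio.
\end{proof}

\section{Deterministic Algorithm with Recursive Splitting Approach}\label{sec:split}
Let $N\ge2$, and let $\eta=2^{-H}$ for an integer $H\ge1$. An extended instance is \emph{$N$-bounded} if it has at most $N$ tasks and at most $N$ workers, all its numbers are integers of size at most $N$, and all ratios lie in $[1,2]$.

To solve such an instance, we guess which half of the tasks starts first and recurse on both halves. The key step shows that, at a loss of order $\eta^2$, this half can be described with about $1/\eta$ parameters. It uses the following finite case of the Debrunner--Flor extension theorem~\cite{DF}.

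\begin{lem}\label{lem:ext}
Let a nonempty finite set of pairs $(z_i,c_i)\in\mathbb R^2\times\mathbb R^2$ satisfy $\langle z_i-z_k,c_i-c_k\rangle\le0$ for all $i,k$. For every $z\in\mathbb R^2$, some convex combination $c$ of the $c_i$ satisfies $\langle z-z_i,c-c_i\rangle\le0$ for all $i$.
\end{lem}
\begin{proof}
Let $A_{ik}=\langle z-z_i,c_k-c_i\rangle$. Then $A_{ik}+A_{ki}\le0$, so $u^TAu\le0$ for every probability vector $u$. By the minimax theorem, $Av\le0$ for some probability vector $v$. Take $c=\sum_kv_kc_k$.
\end{proof}

List the breakpoints of an optimal schedule in non-decreasing order of $t-f$. By Lemma~\ref{lem:exch}(a), $t$ is non-decreasing and $f$ is non-increasing along this list. A \emph{cut} is a nonempty initial segment of the list. A task is \emph{early} if it starts at a breakpoint of the cut, and \emph{late} otherwise. On each worker, the early tasks precede the late ones.

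\begin{lem}\label{lem:cells}
Consider a cut of an optimal schedule whose ratios lie in $[1,2]$ and whose service times lie in $[1,2N]$. The tasks can be partitioned into $O(\eta^{-1}H^5\log N)$ cells with two properties. Each cell consists of the tasks whose points $(\tau_i,w_i)$ lie in an intersection of $O(H^2)$ half-planes. If an early task $i$ and a late task $k$ share a cell, then
\[
|\tau_i-\tau_k|,\ |w_i-w_k|\le\eta\min\{\tau_i,\tau_k\}\qquad\text{and}\qquad|\Delta_{ik}|\le132\,\eta^2\,\Pi\,\tau_i .
\]
\end{lem}
\begin{proof}
We treat each class $\tau_i\in[\sigma,2\sigma)$, with $\sigma$ a power of two, separately. Divide service times and weights by $\sigma$. Divide times and following weights by $2\Pi$. (If $\Pi=0$, omit this second division; then all $t_i$, $f_i$ and $\Delta_{ik}$ vanish.) Now $(\tau_i,w_i)\in[1,2)\times[1,4)$ and $t_i,f_i\in[0,1]$. It suffices to obtain differences of at most $\eta$ and $|\Delta_{ik}|\le66\eta^2$. Let $t$ be the time of the last breakpoint of the cut.

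\emph{Anchors.} Define the set of \emph{levels} $\mathcal T=\{t\}\cup\{t\pm2^{-h}:0\le h\le2H+2\}$. By Lemma~\ref{lem:exch}(b), the pairs $z_i=(\tau_i,t_i)$, $c_i=(f_i,w_i)$ satisfy the hypothesis of Lemma~\ref{lem:ext}. Apply that lemma repeatedly, each time adding the new pair. For all $\tau\in\eta^2\mathbb Z\cap[0,3]$ and $s\in\mathcal T$, we obtain an \emph{anchor}
\[
z=(\tau,s),\qquad c=(F_s(\tau),W_s(\tau))\in[0,1]\times[1,4].
\]
The hypothesis of Lemma~\ref{lem:ext} holds among all tasks and anchors. In particular, each $F_s$ is non-increasing.

\emph{Strips.} Cut $[1,2)$ into intervals of length $\eta$. Halve an interval $[a,a+d)$ as long as it violates the condition
\begin{equation}\label{eq:drop}
d\,\big(F_s(a-d)-F_s(a+2d)\big)\le\eta^2\qquad\text{for all }s\in\mathcal T.
\end{equation}
Intervals of length $\eta^2$ satisfy (\ref{eq:drop}). For fixed $d$ and $s$, the differences of $F_s$ in (\ref{eq:drop}) sum to at most $3$. Hence at most $3|\mathcal T|d/\eta^2$ intervals of length $d$ are halved. Summing over $d\le\eta$, we end with $O(H/\eta)$ intervals. They define vertical strips of the $(\tau,w)$-plane.

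Fix a strip $[a,a+d)$ and a level $s$. Let $\tau^-=a-d$ and $\tau^+=a+2d$, and let $\omega=F_s(\tau^-)-F_s(\tau^+)$. Let $\zeta$ be the slope of the line through the points $(\tau^\pm,W_s(\tau^\pm))$. For a task in the strip, define
\[
g_i=w_i-W_s(\tau^-)-\zeta(\tau_i-\tau^-),\qquad v_i=f_i-F_s(\tau^-)+\zeta(t_i-s).
\]
Thus $g_i$ is the vertical offset from the line, and $|g_i|\le3$. The inequalities between task $i$ and the two anchors read
\[
(\tau_i-\tau^-)v_i+g_i(t_i-s)\le0,\qquad(\tau_i-\tau^+)(v_i+\omega)+g_i(t_i-s)\le0 .
\]
Eliminating $v_i$ gives $3d\,g_i(t_i-s)\le\frac94d^2\omega$. Moreover, $\tau_i-\tau^-$ and $\tau^+-\tau_i$ are at least $d$, so the two inequalities bound $v_i$ from above and below. With (\ref{eq:drop}) we obtain
\begin{equation}\label{eq:offset}
g_i(t_i-s)\le\eta^2,\qquad d\,|v_i|\le|g_i(t_i-s)|+\eta^2 .
\end{equation}
For two tasks in the strip, the terms with $\zeta$ cancel, so that
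\begin{equation}\label{eq:shear}
\Delta_{ik}=(\tau_i-\tau_k)(v_i-v_k)+(g_i-g_k)(t_i-t_k).
\end{equation}

\emph{Rectangles.} An early task $i$ and a late task $k$ cannot have both $\tau_k<\tau_i$ and $w_k>w_i$. Indeed, $t_i\le t_k$ and $f_i+w_i\ge f_k+w_k$ would then give $\Delta_{ik}>0$.

Cut the $w$-axis into rows of height $\eta$. A strip that contains only early or only late tasks forms one cell. In any other strip, let $lo$ be the lowest row with an early task and $hi$ the highest row with a late task. The rows above $hi$ contain only early tasks and form one cell. The remaining rows below $lo$ contain only late tasks and form another. Each row in $[lo,hi]$ gives a rectangle with sides at most $\eta$. By the previous paragraph, $hi$ of a strip is at most $lo$ of any strip to its right. So there are $O(H/\eta)$ rectangles in total.

\emph{Cells.} For every level $s$, cut each rectangle along the lines $g=\pm2^h\eta^2$ with $0\le h\le2H+2$. These $O(H^2)$ lines give $O(H^4)$ cells per rectangle. At each level, two tasks of one cell either both have $|g|\le\eta^2$, or have offsets of the same sign within a factor $2$ of each other.

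Let $i$ be early and $k$ late in such a cell, and put $D=t_k-t_i\in[0,1]$. We claim that some level $s\in[t_i,t_k]$ has $|g_i|D\le16\eta^2$ and $|g_k|D\le16\eta^2$. If $D\le4\eta^2$, take $s=t$. Otherwise, move from $t$ toward the farther of $t_i,t_k$ by a power of two in $[D/8,D/4]$. This gives a level with $s-t_i\ge D/8$ and $t_k-s\ge D/8$. If both offsets are at most $\eta^2$ in absolute value, the claim holds. If not, they have the same sign, so one of $g_i(t_i-s)$ and $g_k(t_k-s)$ is positive. By (\ref{eq:offset}), that offset is at most $8\eta^2/D$ in absolute value, and the other is at most twice as large. This proves the claim.

At this level, (\ref{eq:offset}) gives $d|v_i|,d|v_k|\le17\eta^2$. Then (\ref{eq:shear}) gives $|\Delta_{ik}|\le34\eta^2+32\eta^2=66\eta^2$.
\end{proof}

A \emph{piece} of $J$ is obtained by taking the tasks in an intersection of $O(H^2)$ half-planes and keeping those below some index. Let $\mathcal F(J)$ be the family of unions of $O(\eta^{-1}H^5\log N)$ pieces, with the constants of Lemma~\ref{lem:cells}. Half-planes cut only $O(N^2)$ subsets out of $N$ points. Hence, for $|J|\le N$, the family can be listed in time $2^{\eta^{-1}\log^{O(1)}(N/\eta)}$. Inflating $J$ does not change $\mathcal F(J)$.

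\begin{algorithm}
\caption{The SPLIT Algorithm for an extended instance $(x,J,y)$}\label{alg:split}
\begin{algorithmic}[1]
\STATE If $|J|\le1$, try every worker and \textbf{return} the best schedule.
\FOR{each $E\in\mathcal F(J)$ with $|E|=\lceil|J|/2\rceil$, each number $a\ge1$ of workers, and each $0\le a'\le a$}
\FOR{each non-increasing vector $q$ of length $a-a'$ with $O(\eta^{-1}\log N)$ distinct entries, all multiples of $\eta^2/N^2$ in $[0,\max_jy_j+2\sum_{i\in J}w_i+1]$}
\STATE Let $\hat y$ consist of $q$ and the $a'$ largest tails of $y$.
\STATE $\Lambda_1=\mathrm{SPLIT}(\text{the $a$ smallest heads},E,\hat y)$.
\STATE Let $x'$ be the workloads of all workers after $\Lambda_1$, and let $\Lambda_2=\mathrm{SPLIT}(x',J\setminus E,y)$.
\STATE Record the schedule that runs $\Lambda_1$ and then $\Lambda_2$.
\ENDFOR
\ENDFOR
\STATE \textbf{return} a recorded schedule of least value.
\end{algorithmic}
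\end{algorithm}

Algorithm~\ref{alg:split} never rounds or guesses a head, so the heads may all be different. Its losses are paid for by comparing it with slightly inflated tasks.

\begin{thm}\label{thm:split}
Let $\gamma=1+720\eta^2$ and $\beta=\gamma^{\lceil\log_2N\rceil}$, and suppose that $\beta\le2$. On an $N$-bounded instance, Algorithm~\ref{alg:split} runs in time $2^{\eta^{-1}\log^{O(1)}(N/\eta)}$ and returns a schedule of value at most $\OPT(x,\beta J,y)$.
\end{thm}
\begin{proof}
The recursion has depth at most $\lceil\log_2N\rceil$, and all tails remain at most $N^{O(1)}$. This gives the running time. In every call, the heads and service times sum to at most $2N^2$.

We show by induction on $d\le\lceil\log_2N\rceil$ that a call with $|J|\le2^d$ returns a value of at most $\Omega=\OPT(x,\gamma^dJ,y)$. This is clear for $|J|\le1$. Otherwise take an optimal schedule $\Lambda^*$ for $\gamma^dJ$, with its tails attached optimally. The quantities $\Pi$ and $\Psi\ge1$ refer to $\Lambda^*$. Let $P_j$ be its total service time on worker $j$, so that $\sum_jP_j^2\le2\Psi$.

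Choose a cut with $\lceil|J|/2\rceil$ early tasks, and let $(t,f)$ be its last breakpoint. Call a worker \emph{waiting} if the cut contains none of its breakpoints, \emph{finished} if it contains all of them, and \emph{crossing} otherwise. By the order of the breakpoints, the non-waiting workers have the $a$ smallest heads, and the finished workers have the $a'$ largest tails, for some $a'\le a$. Number the non-waiting workers $1,\dots,a$.

\emph{Choosing $E$.} From each cell of Lemma~\ref{lem:cells}, put into $E$ as many tasks as the cell has early tasks, taking those of smallest index. Then $E\in\mathcal F(J)$. Disjoint swaps of early and late tasks within cells move $E$ into the early positions. In (\ref{eq:cost}), the terms $\tau_iw_i$ are only permuted. The first-order change of the other terms is the sum of $-\Delta_{ik}$ over the swapped pairs. By Lemmas~\ref{lem:cells} and~\ref{lem:exch}(c), it is at most $132\eta^2\Psi$. The second-order change is at most $\eta^2\sum_{h\prec i}\tau_hw_i\le\eta^2\Psi$.

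Now divide all service times and weights by $\gamma$. Every term of (\ref{eq:cost}) outside $\sum_jx_jy_j$ shrinks by a factor of at least $\gamma$. The cost after the swaps was at least $\Omega$. By Lemma~\ref{lem:exch}(c), we therefore save at least $(1-1/\gamma)\Psi/2\ge180\eta^2\Psi$. The result is a schedule $\Lambda'$ for $\gamma^{d-1}J$ of cost at most $\Omega-47\eta^2\Psi$.

\emph{Choosing $q$.} In $\Lambda'$, let $\xi_j$ and $\phi_j$ be the time and the following weight on worker $j$ after its tasks from $E$. A waiting worker has $\xi_j=x_j$, and a finished worker has $\phi_j=y_j$. A crossing worker has $P_j\ge1$, and
\[
t,\xi_j\in[x_j,x_j+2P_j],\qquad f,\phi_j\in[y_j,y_j+4P_j].
\]
Apply Lemma~\ref{lem:avg} to $\xi$ and $\phi$ on the crossing workers, with $\alpha=1$ and $A=8N^2$. The loss is at most $22\eta^2\sum_jP_j^2\le44\eta^2\Psi$. Round the averages up to multiples of $\eta^2/N^2$ to obtain $q$. Since $\sum_j\xi_j\le3N^2$, this adds at most $3\eta^2\Psi$. Let the subscript $[a]$ denote restriction to the first $a$ workers. Using also (\ref{eq:avg}), we have
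\begin{equation}\label{eq:haty}
\mu(\xi_{[a]},\hat y)\le\sum_{j\le a}\xi_j\phi_j+47\eta^2\Psi,\qquad\mu(z,\phi_{[a]})\le\mu(z,\hat y)\ \text{ for all }z.
\end{equation}

\emph{The recursive calls.} The cost of $\Lambda'$ is $c_1+c_2+\sum_j\xi_j\phi_j$. Here $c_1$ is the weighted completion time of $E$, and $c_2$ is the cost of the remaining sequences and their tails under zero heads. By induction,
\[
WCT(\Lambda_1)+\mu(x'_{[a]},\hat y)\le c_1+\mu(\xi_{[a]},\hat y).
\]
The remaining sequences of the first $a$ workers, with their tails, can be permuted among these workers. By induction again,
\[
\val(\Lambda_2,y)\le c_2+\mu(x'_{[a]},\phi_{[a]})+\sum_{j>a}\xi_j\phi_j .
\]
Add these two inequalities and apply (\ref{eq:haty}). The recorded schedule has value $WCT(\Lambda_1)+\val(\Lambda_2,y)\le c_1+c_2+\sum_j\xi_j\phi_j+47\eta^2\Psi\le\Omega$.
\end{proof}

\section{Approximation Scheme with Dynamic Programming Approach}\label{sec:scheme}
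Assume that $\epsilon$ is a sufficiently small power of two. Set
\[
L=2\epsilon^{-2}\log_2(1/\epsilon),\qquad\theta=\epsilon^4,\qquad K=1/\theta,
\]
so that $L\theta\le\epsilon$. Let $N$ be a sufficiently large constant times $K^{31}$. Let $\eta$ be the largest power of two with $720\eta^2\lceil\log_2N\rceil\le\epsilon$. Then Theorem~\ref{thm:split} holds with $\beta=1+O(\epsilon)$ and running time $2^{\tilde O(1/\sqrt\epsilon)}$. We call a procedure \emph{efficient} if it runs in $2^{\tilde O(1/\sqrt\epsilon)}$ times polynomial time. All implied constants are absolute.

\subsection{Tasks of One Ratio Class}
We first remove the bounds on the numbers of tasks and workers and on the sizes.

\begin{lem}\label{lem:class}
There is an efficient procedure that takes a number $Z>0$ and an extended instance with ratios in $[r,2r]$. If $\OPT(x,\beta J,y)\le Z$ and $\|y\|^2\le rZ$, it returns a schedule of $J$ of value at most $\OPT(x,\beta J,y)+O(\theta Z)$. Otherwise it returns some schedule or fails.
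\end{lem}
\begin{proof}
The procedure stops if no task remains. It fails if a step below is impossible or a final part is not $N$-bounded. Assume that the two hypotheses hold.

Scale weights, tails and $Z$ so that $r=1$. Subtract the least head from all heads. This lowers the inflated optimum at least as much as it lowers the value of any schedule of $J$. Let $\Lambda^*$ be optimal for $\beta J$, and let $V=\sum_{i\in J}\tau_i$. Lemma~\ref{lem:exch}(c) gives $\Pi\le2Z/V$. The worker with head zero has workload at most $\sqrt{2Z}$ and tail at most $\sqrt Z$, so $\Pi\le3\sqrt Z$.

Let $U$ be the least power of two that is at least $\min\{4Z/V,6\sqrt Z\}$. Divide all heads, tails, service times and weights by $U$, and divide $Z$ by $U^2$. Now
\[
\Pi\le\tfrac12,\qquad t_i+f_i\le1,\qquad V\le8Z,\qquad Z\ge\tfrac1{144},\qquad\textstyle\sum_i\tau_i^2\le Z,\qquad\|y\|^2\le Z .
\]
Each step below simplifies the instance and has the following effect, for some number $\kappa$. The inflated optimum drops by at least $\kappa-O(\theta Z)$. A schedule of the new instance yields one of the old instance whose value is larger by at most $\kappa+O(\theta Z)$.

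\emph{Step 1: large tasks and tails.} Call a task or a tail large if its service time or size exceeds $K$. In $\Lambda^*$, a large task is alone on a worker whose head and tail are at most $1$. A large tail belongs to an empty worker, whose head is at most $1$ by Lemma~\ref{lem:exch}(a).

Give each large item its own worker, using the largest heads that are at most $1$. Give the large tasks the largest tails that are at most $1$. The large items have total size at most $2\theta Z$, so these workers cost at most $\sum_{i\text{ large}}\tau_iw_i+O(\theta Z)$. Remove them. The other sequences of $\Lambda^*$ can be placed so that none of their heads or tails increases. In the resulting schedule, every nonempty worker has workload at most $1+2K\le3K$.

\emph{Step 2: large heads.} In that schedule, the workers with heads above $3K$ are empty and have the largest workloads. It is optimal to match them with the smallest tails. Do so and remove them.

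\emph{Step 3: rounding tails.} Round the tails down to multiples of $\theta$, and let $d$ be the decrease of the sorted tail vector. The value of any schedule drops by $\langle\ell^\uparrow,d\rangle$. This lies between $\kappa=\langle x^\uparrow,d\rangle$ and $\kappa+2\theta V$. At most $K^2Z$ tails remain nonzero.

\emph{Step 4: short tasks.} Raise the weights so that all ratios are multiples of $\theta$, which costs a factor of at most $1+\theta$. Combine tasks of equal ratio and service time below $\theta$ into bundles of length in $[\theta,2\theta)$, with at most one shorter bundle per ratio. Treat each bundle as one task, with the total service time and weight of its members.

To bound the new optimum, take an optimal schedule from before the bundling. Send each bundle independently to the worker of a random member, chosen in proportion to service time. Under Smith's order, a pair on one worker contributes $\tau_h\tau_i\min\{\rho_h,\rho_i\}$ to (\ref{eq:cost}). So the expected cost changes only in the terms inside a bundle, and these total $O(\theta V)$. At most $KV+K+1=O(KZ)$ tasks remain.

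\emph{Step 5: rounding the other numbers.} Workers with a task or a nonzero tail may be assumed to have the smallest heads. So we discard the largest heads, together with zero tails, until the number $m'$ of workers is at most the number of tasks plus nonzero tails. Then $m'=O(K^2Z)$.

The average inflated service time per worker is at most $3K$. If no worker was discarded, this follows from Step 1. Otherwise it holds because there are at most $m'$ tasks. An optimal schedule of the current instance thus has $\Pi\le7K$. By Lemma~\ref{lem:exch}(c), its workloads are at most $9K$, so each worker has $O(K^2)$ tasks.

Round all heads, service times and weights up to multiples of $\theta^4$. The ratios stay in $[1,2]$. Each of the $O(K^2Z)$ roundings adds $O(K\theta^4)$ to the cost of this schedule. Call the rounded schedule $\Lambda'$.

\emph{Step 6: splitting.} The heads, tails and tasks now have $O(K^{10})$ types, where items with the same numbers have the same type. Let $G=\lceil m'/K^{29}\rceil$. Sort each of the three lists by type and deal it cyclically into $G$ parts. Each part has equally many heads and tails, at least one of each. After multiplication by $K^4$, each part is $N$-bounded. Apply Theorem~\ref{thm:split} to every part.

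It remains to bound the sum of the inflated optima of the parts when $G\ge2$. A configuration consists of the types of the head, the tail and the task sequence of a worker of $\Lambda'$. Consider the nonnegative combinations of configurations that use each type exactly as often as $\Lambda'$ does. A cheapest basic such combination has $O(K^{10})$ nonzero coefficients and costs no more than $\Lambda'$.

Divide its coefficients by $G$ and round down. Each part contains the items needed for these configurations, and $O(K^{12})$ further items of size $O(K)$. Pair the further heads and tails, and append the further tasks to one worker. This costs $O(K^{26})$ per part, and $O(GK^{26})=O(m'/K^3)=O(\theta Z)$ in total.
\end{proof}

\subsection{Offline Task Scheduling}
We process the ratio classes in decreasing order and keep one partial schedule for each tail vector in a short list. Write $e^a=(e_1,\dots,e_a)$. When a tail vector has length $a$, values refer to the first $a$ workers.

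\begin{lem}\label{lem:query}
Given $Z>0$ and a nonempty set $J\subseteq\mathcal S$ with ratios at least $r$, one can efficiently list a set $\mathcal Q$ of tail vectors with the following property. Let $y$ have length $a$, with $\|y\|^2\le rZ$ and $\OPT(e^a,\beta J,y)\le Z$. Then there are $\kappa\ge0$ and $q\in\mathcal Q$ of length $a'\le a$ such that $\|q\|\le\|y\|$ and
\begin{align}
\OPT(e^{a'},\beta J,q)+\kappa&\le\OPT(e^a,\beta J,y)+O(\eta^2)\Big(\frac{\|y\|^2}r+r\sum_{i\in J}\tau_i^2\Big)+O(\theta Z),\label{eq:q1}\\
\val(\Lambda,y)&\le\val(\Lambda,q)+\kappa+O(\theta Z).\label{eq:q2}
\end{align}
Inequality (\ref{eq:q2}) holds for every schedule $\Lambda$ of $J$ on the first $a'$ workers with $WCT(\Lambda)\le Z$.
\end{lem}
\begin{proof}
Choose the units so that $r=1$ and $\sum_{i\in J}\tau_i=2Z$. This choice does not depend on $y$. If any $y$ satisfies the hypotheses, then $\sum_{i\in J}\tau_i^2\le Z$, and hence $Z\le n$ by the Cauchy--Schwarz inequality. We may therefore assume both bounds.

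Take an optimal schedule for $(e^a,\beta J,y)$, with workloads $\ell_j$ and attached tails $y_j$. By Lemma~\ref{lem:exch}(c), $\Pi\le1$ and every task starts by time $\Pi$. Let $a'$ be the number of $j\le a$ with $e_j\le\Pi$. The other workers are empty. Set them aside with their tails, at cost $\kappa_0=\sum_{j>a'}e_jy_j$. For $j\le a'$ we have $\Pi-\ell_j\le y_j$. Also, $\ell_j-\Pi$ is at most the length of the last task on $j$, or at most $0$ if there is none. Hence
\[
\sum_{j\le a'}(\ell_j-\Pi)^2\le M,\qquad\text{where }M=\|y\|^2+4\sum_{i\in J}\tau_i^2\le5Z .
\]
Leave the tails below $\theta$ unchanged, and average the others as follows.
\begin{itemize}
\item The tails above $K$ form one \emph{heavy} group. Their workers have $\ell_j\le1$ by Lemma~\ref{lem:exch}(a). The loss is at most the sum of these tails, which is at most $\theta Z$.
\item The tails in $[\theta,K]$ on workers with $\ell_j-\Pi>K^2$ form one group. The loss is at most $K$ times the sum of $\ell_j-\Pi$ over this group, which gives at most $\theta M$.
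\item The other tails in $[\theta,K]$ are grouped by Lemma~\ref{lem:avg}, with $t=\Pi$, $f=0$, $\alpha=\theta$ and $A=K^2$. This gives $O(\eta^{-1}\log K)$ groups and a loss of at most $4\eta^2M$.
\end{itemize}
Let $\bar y$ be the resulting vector of length $a'$, sorted in non-increasing order. Round its entries down to multiples of $\theta$. Then divide the non-heavy entries into consecutive runs of $B=\lceil\theta^4Z\rceil$ entries. Lower each complete run to its last entry, and lower an incomplete last run to zero. This second decrease has entries at most $K$ and sum at most $(B-1)K$, so its norm is at most $\theta\sqrt Z$. Call the result $q$. Clearly $\|q\|\le\|y\|$.

At most $K^2Z$ entries of $q$ are nonzero, and so at most $K^6$ runs are nonzero. Thus $q$ is determined by $a'$, the size of the heavy group, its value (a multiple of $\theta$ that is at most $\sqrt n$), and $O(\eta^{-1}\log K)$ pairs of a value and a number of runs. Each pair has $K^{O(1)}$ possibilities. Let $\mathcal Q$ contain all vectors of this form.

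Put $d=\bar y-q\ge0$ and $\kappa=\kappa_0+\langle e^{a'},d\rangle$. The workloads $z$ of any schedule on the first $a'$ workers satisfy
\[
\kappa_0+\mu(z,\bar y)=\kappa+\mu(z,q)+\langle z^\uparrow-e^{a'},d\rangle .
\]
The last term is nonnegative, so taking $z=\ell$ proves (\ref{eq:q1}). For $z=\ell(\Lambda)$, the vector $z^\uparrow-e^{a'}$ has sum $2Z$ and norm at most $\|z-e^{a'}\|\le\sqrt{2Z}$. The last term is then at most $2\theta Z+\sqrt2\,\theta Z$. Together with (\ref{eq:avg}), this proves (\ref{eq:q2}).
\end{proof}

Suppose now that the tasks form classes $B_1\ne\emptyset,B_2,\dots,B_L$, where the ratios in $B_b$ lie in $[r_b,2r_b)$ and $r_{b-1}=2r_b$. Let $J_b=B_1\cup\dots\cup B_b$.

\begin{algorithm}
\caption{The Tail-indexed Scheduling (TIS) Algorithm}\label{alg:tis}
\begin{algorithmic}[1]
\STATE Set $Z=48\,WCT_{LRF}$, and let $\mathcal P_0$ contain only the empty schedule.
\FOR{$b=1,\dots,L$}
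\STATE Set $\mathcal P_b=\emptyset$, and compute the list $\mathcal Q_b$ of Lemma~\ref{lem:query} for $Z$, $J_b$ and $r_b$.
\FOR{each $q\in\mathcal Q_b$, of length $a$}
\STATE Extend each $\Lambda\in\mathcal P_{b-1}$ that uses only the first $a$ workers by applying Lemma~\ref{lem:class} to $Z$ and $(\ell(\Lambda),B_b,q)$.
\STATE Add an extension of least $\val(\cdot,q)$ to $\mathcal P_b$, if there is one.
\ENDFOR
\ENDFOR
\STATE \textbf{return} a schedule in $\mathcal P_L$ of least $WCT$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:tis}
For such an instance, Algorithm~\ref{alg:tis} is efficient and returns a schedule with $WCT\le(1+O(\epsilon))WCT_{OPT}$.
\end{lem}
\begin{proof}
Efficiency follows from $|\mathcal P_b|\le|\mathcal Q_b|$. By Theorem~\ref{thm:lrf}, $Z=O(WCT_{OPT})$.

We define tail vectors $y^b$ of length $a_b$ backwards, starting from $a_L=m$ and $y^L=0$. Put
\[
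g_b=\OPT(e^{a_b},\beta J_b,y^b),\qquad Y_b=\|y^b\|^2/r_b .
\]
Then $g_L\le\beta^2WCT_{OPT}$ and $Y_L=0$. Suppose that $g_b,Y_b\le Z$. Lemma~\ref{lem:query} gives $\kappa_b$ and $q^b\in\mathcal Q_b$. Let $a_{b-1}$ be the length of $q^b$, and take an optimal schedule for $(e^{a_{b-1}},\beta J_b,q^b)$. On each worker, the tasks of $B_b$ come last. Let $W$ be the vector of their inflated weights per worker, and let $y^{b-1}$ be $W$ plus the attached tails.

Let $I_b$ be the cost of these last sequences and their tails under zero heads, and put $d_b=I_b+\kappa_b$. The schedule has value at least $g_{b-1}+I_b$. Its last tasks have ratios below $2r_b$, so $I_b\ge\|W\|^2/(4r_b)$. Using (\ref{eq:q1}), we get
\begin{align*}
g_{b-1}+d_b&\le g_b+O(\eta^2)\Big(Y_b+r_b\sum_{i\in J_b}\tau_i^2\Big)+O(\theta Z),\\
Y_{b-1}&\le\frac{\frac32\|q^b\|^2+3\|W\|^2}{2r_b}\le\frac34Y_b+6d_b .
\end{align*}
Let $D_b=\sum_{k\ge b}d_k$. The second inequality gives $\sum_{k\ge b-1}Y_k\le24D_b$. Also, $\sum_kr_k\sum_{i\in J_k}\tau_i^2\le2\sum_iw_i\tau_i\le2WCT_{OPT}$. Sum the first inequality over the indices $b,\dots,L$, and move the term $O(\eta^2)D_b$ to the left. This gives
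\begin{equation}\label{eq:back}
g_{b-1}+D_b\le(1+O(\epsilon))WCT_{OPT}\le2WCT_{OPT}.
\end{equation}
In particular $g_{b-1},Y_{b-1}\le Z$, so the construction continues down to $y^0$.

Let $A_b$ be the least $\val(\Lambda,y^b)$ over the schedules $\Lambda\in\mathcal P_b$ on the first $a_b$ workers. Then $A_0=g_0$. We show by induction that $A_b\le A_{b-1}+d_b+O(\theta Z)$. By the earlier steps and (\ref{eq:back}), the right-hand side is at most $g_0+D_1+O(L\theta Z)\le Z$.

Let $\Lambda$ attain $A_{b-1}$. Matching the last sequences above to the workloads of $\Lambda$ gives
\[
WCT(\Lambda)+\OPT(\ell(\Lambda),\beta B_b,q^b)\le A_{b-1}+I_b\le Z .
\]
Also $\|q^b\|^2\le r_bZ$, so Lemma~\ref{lem:class} applies. The schedule stored for $q^b$ therefore has $\val(\cdot,q^b)\le A_{b-1}+I_b+O(\theta Z)\le Z$, and (\ref{eq:q2}) completes the induction. Since $y^L=0$, the returned schedule costs $A_L\le g_0+D_1+O(L\theta Z)$. The lemma follows from (\ref{eq:back}).
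\end{proof}

To remove the bound on the range of ratios, we use a shifted decomposition by ratio, an idea that Skutella and Woeginger~\cite{SW} applied without contact times.

\begin{thm}\label{thm:main}
For workers of equal speed with arbitrary contact times and every $\epsilon>0$, a deterministic algorithm computes a schedule with $WCT\le(1+\epsilon)WCT_{OPT}$ in time $2^{\tilde O(1/\sqrt\epsilon)}+|I|^{O(1)}$.
\end{thm}
\begin{proof}
For $h\in\mathbb Z$, let band $h$ contain the tasks with ratios in $[\epsilon^{2h},\epsilon^{2h-2})$. Choose the residue of $h$ modulo $\epsilon^{-2}$ whose bands contribute least to the LRF cost, and let $\mathcal S^0$ be their tasks. The LRF schedule restricted to $\mathcal S^0$ has cost $c_0\le2\epsilon^2WCT_{OPT}$.

The chosen bands separate the other tasks into nonempty segments $\mathcal S^1,\mathcal S^2,\dots$, in decreasing order of ratio. Each segment spans at most $L$ classes. Schedule each segment by Algorithm~\ref{alg:tis}, with the original contact times, and let $c_k$ be the cost for $\mathcal S^k$. The optima of the segments sum to at most $WCT_{OPT}$. Hence $\sum_{k\ge1}c_k\le(1+O(\epsilon))WCT_{OPT}$.

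Give each worker its tasks from all these schedules, in Smith's order. Let $F_k(j,\rho)$ be the total service time of the tasks of $\mathcal S^k$ on worker $j$ with ratio at least $\rho$. View $F_k$ as an element of $L^2(\{1,\dots,m\}\times(0,\infty))$. Then $\langle F_k,F_{k'}\rangle$ is the sum of $\tau_h\tau_i\min\{\rho_h,\rho_i\}$ over all $h\in\mathcal S^k$ and $i\in\mathcal S^{k'}$ on a common worker. By (\ref{eq:cost}), we have $\|F_k\|^2\le2c_k$, and the merged schedule costs
\[
\sum_{k\ge0}c_k+\sum_{0\le k<k'}\langle F_k,F_{k'}\rangle .
\]
Let $1\le k<k'$, and let $\rho$ be the least ratio in $\mathcal S^k$. Each $F_k(j,\cdot)$ is constant on $(0,\rho]$, while $F_{k'}(j,\cdot)$ vanishes beyond $\epsilon^{2(k'-k)}\rho$. The Cauchy--Schwarz inequality gives
\[
\langle F_k,F_{k'}\rangle\le\epsilon^{k'-k}\|F_k\|\|F_{k'}\|\le\epsilon^{k'-k}(c_k+c_{k'}).
\]
These terms sum to $O(\epsilon)WCT_{OPT}$. It follows that $\|\sum_{k\ge1}F_k\|^2=O(WCT_{OPT})$, and so $\langle F_0,\sum_{k\ge1}F_k\rangle=O(\epsilon)WCT_{OPT}$.

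Dividing $\epsilon$ by a constant gives the stated ratio. The running time is $2^{\tilde O(1/\sqrt\epsilon)}|I|^{O(1)}$, which has the stated form because $uv\le u^2+v^2$.
\end{proof}

\subsection{Online Task Scheduling}
As in~\cite{Chen2025}, the actual contact time of worker $j$ is the sum of a distribution delay $X_j$ and a feedback delay $X'_j$. We assume that all delays are independent and that those of worker $j$ are exponential with rate $\lambda_j$. An \emph{online policy} fixes the sequence of worker $j$ at their first meeting, without knowing $X'_j$. The \emph{clairvoyant optimum} knows all delays in advance. Unlike the bounds in~\cite{Chen2025,Chen2026}, ours compare expected costs.

\begin{thm}\label{thm:online}
Let $\Lambda$ be an $\alpha$-approximate offline schedule for $e_j=2/\lambda_j$. Consider the policy that gives each worker its sequence in $\Lambda$ at the first meeting. Its expected cost is at most $2\alpha$ times that of any online policy, and at most $2\alpha\sqrt m$ times the expected clairvoyant optimum. For every $m$, there is an instance on which every online policy has expected cost at least $\sqrt m/5$ times the expected clairvoyant optimum.
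\end{thm}
\begin{proof}
By linearity, the expected cost of the policy is $WCT(\Lambda)\le\alpha WCT_{OPT}$. Under any online policy, the weight given to worker $j$ is independent of $X_j'$, whose mean is $e_j/2$. Its expected cost is thus at least the offline optimum for the contact times $e_j/2$, which is at least $WCT_{OPT}/2$.

Let $\Gamma=\min_j\lambda_j(X_j+X_j')$, so that $\Pr[\Gamma>s]=((1+s)e^{-s})^m$. Every actual contact time is at least $\Gamma e_j/2$. Hence the clairvoyant optimum is at least $\min\{1,\Gamma/2\}WCT_{OPT}$. We use
\[
\frac{s^2}{2(1+s)}\le s-\ln(1+s)\le\frac{s^2}2\qquad(s\ge0).
\]
The right inequality gives $E[\min\{2,\Gamma\}]\ge\int_0^2e^{-ms^2/2}\,ds\ge1/\sqrt m$, which proves the second claim. The left inequality gives
\[
E[\Gamma]\le\int_0^1e^{-ms^2/4}\,ds+\int_1^\infty e^{-ms/4}\,ds\le\frac{\sqrt\pi+4e^{-1/4}}{\sqrt m}<\frac{4.9}{\sqrt m}.
\]
Take all $\lambda_j=1$ and one task of weight $1$ and service time $1/(10m)$. Every online policy pays at least $1$ in expectation, while the expected clairvoyant optimum is at most $5/\sqrt m$.
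\end{proof}

Theorem~\ref{thm:main} allows $\alpha=1+\epsilon$, and Theorem~\ref{thm:lrf} allows $\alpha=R_m$ with the LRF algorithm.

\section{Results and Discussion}\label{sec:disc}
Table~\ref{tab:compare} compares the offline guarantees. The approximation scheme has large constants and is of theoretical interest. LRF needs only $O((n+m)\log(n+m))$ operations, and its ratios begin with $R_2\approx1.194$ and $R_3\approx1.239$.

\begin{table}[!ht]
\caption{Offline guarantees for workers of equal speed with arbitrary contact times}\label{tab:compare}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Chen~\cite{Chen2025} & Chen~\cite{Chen2026} & This paper\\ \hline
LRF & $\max\{\frac32,\frac{w_{max}e_{max}}{w_{min}e_{min}}\}$ & $\max\{\frac32,\frac{e_{max}}{e_{min}}\}$ & $R_m<1.3091$, exact\\ \hline
Best ratio & $1.5+\epsilon$ & $1.45+\epsilon$ & $1+\epsilon$\\ \hline
\end{tabular}
\end{table}

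Chen, Tao and Verschae~\cite{CTV} proved the following under ETH. For no $\delta>0$ is there an approximation scheme for minimizing the sum of the squared loads on identical machines that runs in time $2^{O((1/\epsilon)^{1/2-\delta})}$ plus a polynomial. Their bound transfers directly.

\begin{thm}\label{thm:eth}
Under ETH, for no $\delta>0$ can the running time in Theorem~\ref{thm:main} be reduced to $2^{O((1/\epsilon)^{1/2-\delta})}+|I|^{O(1)}$.
\end{thm}
\begin{proof}
Set $w_i=\tau_i$ and $e_j=0$. Every schedule has $\sum_i\tau_i^2\le\sum_j\ell_j^2$. By (\ref{eq:squares}), a $(1+\epsilon)$-approximation of $WCT$ is then a $(1+2\epsilon)$-approximation of $\sum_j\ell_j^2$. If contact times must be positive, use $e_j=\epsilon\min_i\tau_i$, which changes every cost by a factor of at most $1+\epsilon$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
For crowd workers of equal speed, arbitrary contact times raise the worst-case ratio of LRF from $(1+\sqrt2)/2$ to exactly $(3+\sqrt5)/4$. They still permit a deterministic $(1+\epsilon)$-approximation, with a dependence on $\epsilon$ that is nearly optimal under ETH. With independent exponential meeting times, the worst-case loss in expected cost from not knowing these times is of order $\sqrt m$.

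Two questions remain for future work. The first is how well one can approximate the problem when workers differ in both speed and contact time, since Lemma~\ref{lem:exch} relies on equal speeds. The second is whether an adaptive policy can come within a factor below $2$ of the best online policy in polynomial time.

\end{document}
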